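# PilotMark: An Optimal Black-Box Conversion from Noise-Tolerant Zero-Bit Watermarks to Multi-Bit Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for large language models (LLMs) can remain detectable after edits that erase its payload. Giving every message its own key inherits the robustness of a zero-bit watermark, but decoding then takes time exponential in the payload. We determine, to first order, how much payload can be decoded efficiently when the zero-bit detector is a yes/no black box. We assume that the key is a table of independent random values, and that the detector reads polynomially many entries, chosen by the text, with false positive rate $e^{-\lambda}$. We also assume that it accepts the attacked text under a $\rho$-correlated Gaussian copy of the key, for a fixed $\rho<1$. We propose PilotMark, which leaves the distribution of generated text unchanged and recovers $(\rho^{-2}-1-\varepsilon)\lambda$ nats in polynomial time, with error tending to zero as $\lambda\to\infty$. The attack is otherwise arbitrary and may use the key of the embedded payload, though not the keys of other payloads. The constant is optimal: no black-box conversion with $Q$ detector calls guarantees more than $(\rho^{-2}-1+\varepsilon)\lambda+\min\{\ln Q,\lambda\}$ nats. We match this bound at every exponential budget as well. The results are asymptotic, and the degree of the polynomial is large.

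## 1 Introduction

Attributing LLM output requires knowing both whether a text is synthetic and which model, user or session produced it. Zero-bit watermarks address the first question. They drive the sampler with pseudorandom values and later test the text against those values (Aaronson & Kirchner (2022); Dathathri et al. (2024)). Their detectors range from sums of scores to alignment searches (Kuditipudi et al. (2024)) and trained classifiers.

Multi-bit watermarks address the second question. Most of them assign tokens to message positions and decode each position with a score tailored to the sampler (Yoo et al. (2024); Qu et al. (2024)). MirrorMark (Jiang et al. (2026)) instead treats the message as a measure-preserving transformation of the sampling randomness, and suggests that any zero-bit scheme driven by random values can be extended this way. Its experiments also show what such an extension can lose. After paraphrasing, its best variant has detection AUC 0.93 but bit accuracy 0.54, and payload recovery under rewriting is left open.

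These two observations raise one question: *if a zero-bit watermark survives an attack, how many bits can be made to survive it too?* One key per message (Fernandez et al. (2023)) gives a payload linear in the false positive exponent $\lambda$, but needs $2^b$ detector calls for $b$ bits. In polynomial time it gives logarithmically many bits. The efficient reduction of Cohen et al. (2024) spends, on each bit, at least one block of text that would be detectable on its own.

In this work, we answer the question for black-box conversions of noise-tolerant detectors. PilotMark writes the key as a weighted sum of a *pilot*, which the decoder knows, and a part that carries the message. The decoder probes the detector near the pilot and learns a direction correlated with the message part. For the detectors of Definition 2.1, a fixed tolerance $\rho<1$, and attacks that involve a single payload, we show the following.

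- In polynomial time, PilotMark recovers $(\rho^{-2}-1-\varepsilon)\lambda$ nats. Its whole-message accuracy is at least the zero-bit true positive rate under key noise $\rho$, minus $o(1)$ (Theorem 4.1).
- With $e^{\beta\lambda}\mathrm{poly}(n)$ detector calls, the best guaranteed payload is $(\rho^{-2}-1+\min\{\beta,1\}+o(1))\lambda$ nats (Theorem 4.2 and Corollary 4.3).
- Some tolerance is necessary. At $\rho=1$, polynomially many calls guarantee only $o(\lambda)$ nats (Theorem 4.2).

Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Warm Up: Zero-Bit Watermarks and Black-Box Conversion

Throughout, $\xi$ is a fresh standard Gaussian vector, $\phi$ is its density, and $|\cdot|$ is the Euclidean norm. Real arithmetic, Gaussian samples and detector calls have unit cost. We take $\lambda$ to be an integer and let $\lambda\to\infty$ with $\rho$ and all accuracy parameters fixed. Error terms are uniform in $n$, the detector and the attack.

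### 2.1 Keys and detectors

We model the pseudorandom function (PRF) as ideal. Its values $u_i$, indexed for example by (context, token, layer), are independent and uniform on $(0,1)$. The *key* is the standard Gaussian table $k=(\Phi^{-1}(u_i))_{i\in\mathcal I}$, where $\Phi$ is the normal distribution function. Gumbel sampling and tournament sampling both use keys of this form.

**Definition 2.1** Let $\lambda\le n$ and $|\mathcal I|\le 2^n$. An *$(n,\lambda)$-detector* is a map $D(x,y)\in\{0,1\}$ on keys $x$ and texts $y$ such that, for every $y$:

1. $D(\cdot,y)$ depends only on a set $I(y)$ of at most $n$ entries;
2. $\Pr[D(\xi,y)=1]\le e^{-\lambda}$.

### 2.2 Attacks and noise tolerance

An *attack* is any randomized map from the key $k$ and the message $M$ to a text $y$. It covers generation, adaptive prompting, cropping, insertion, deletion and paraphrasing.

Applying *$a$-noise* to $x$ means replacing it by $ax+\sqrt{1-a^2}\,\xi$. Write $T_aF(x)=\mathbb E F(ax+\sqrt{1-a^2}\,\xi)$, and define

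$$\pi_\rho(k,y)=\Pr\big[D(\rho k+\sqrt{1-\rho^2}\,\xi,\ y)=1\big],\qquad \mathrm{TPR}_\rho=\mathbb E\,\pi_\rho(k,y).$$

A key and its noisy copy are exchangeable. So $\mathrm{TPR}_\rho$ is also the true positive rate after the attack when the *generator* uses the noisy table. This is the Gaussian-copula weakening already used to diversify watermarked outputs (Sander et al. (2026)).

### 2.3 Black-box conversion

A *conversion* draws a secret $\mathsf{sk}$ and maps each $M\in\{0,1\}^b$ to a key $k=\mathrm{Enc}(\mathsf{sk},M)$, which must be standard Gaussian for every $M$. The zero-bit generator then runs unchanged on $k$, so a distortion-free scheme stays distortion-free. The decoder receives $\mathsf{sk}$, the set $I(y)$ and oracle access to $D(\cdot,y)$. It has no other access to the text. It outputs a message or $\bot$.

## 3 PilotMark

Fix $t\in(\rho^2,1)$ and $\eta\in(0,1/4)$, and put $Z=\sqrt{2\lambda(1-t)/t}$.

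### 3.1 Encoding

Choose $m$ with $Z^2\le 2^m<2Z^2$, and let

$$H=\left\lfloor\frac{(1-4\eta)^2Z^2}{2(1+\eta)^2\,m\ln2}\right\rfloor .$$

The secret consists of a random function $\mathrm{tag}$, a pilot table $z$, and tables $\zeta_{i,\sigma}$ for $i\le H$ and $\sigma\in\{0,1\}^m$. All tables are independent and standard Gaussian.

Encode $(M,\mathrm{tag}(M))$, padded if necessary, with a Reed–Solomon code over $\mathbb F_{2^m}$ of length $H$ and dimension $\lfloor(1-2\eta)H\rfloor$. For the resulting codeword $(\sigma_1,\dots,\sigma_H)$, set

$$w=H^{-1/2}\sum_{i=1}^H\zeta_{i,\sigma_i},\qquad k=\sqrt t\,z+\sqrt{1-t}\,w. \tag{1}$$

Every key entry carries every position, so no scheduler is needed. From now on, vectors are restricted to $I(y)$ and lie in $\mathbb R^N$ with $N\le n$. We write $D$ for $D(\cdot,y)$.

### 3.2 Views and amplification

For $\tau\in[0,1]^L$ with $|\tau|\le1$, a *$\tau$-view* of $x$ is a Gaussian tuple $X=(X_1,\dots,X_L)$ with means $\tau_ix$ and covariance $(I-\tau\tau^\top)\otimes I_N$. We call the $X_i$ *slots*. For $L=1$, an $r$-view is $x$ with $r$-noise applied. Comparing means and covariances gives three facts.

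- **(V1)** A $\tau$-view of an $r$-view of $x$ is an $r\tau$-view of $x$. Applying $a$-noise to slot $i$ multiplies $\tau_i$ by $a$.
- **(V2)** For a set $S$ of slots, $\sum_{i\in S}\tau_iX_i/|\tau_S|$ is a $|\tau_S|$-view. Hence these slots yield an $r$-view for any $r\le|\tau_S|$.
- **(V3)** If $x$ is standard Gaussian, so is $X$, and $x=\sum_i\tau_iX_i+\sqrt{1-|\tau|^2}\,x^\perp$ with $x^\perp$ standard Gaussian and independent of $X$.

A *test* is a randomized procedure that accepts or rejects. A *lister* is one that outputs a list of vectors. For either kind of procedure $\mathcal P$, $\mathrm{Amp}(\mathcal P)$ applies $a$-noise to its input. It then runs $\mathcal P$ on $\lambda$ independent $a$-noisy copies of the result. It accepts if some run accepts, or returns the union of the lists.

The parameters are

$$r_0=\rho/\sqrt t,\quad \gamma\in(\max\{r_0,\tfrac34\},1),\quad d=1-\gamma,\quad \theta=\eta dZ/3,\quad J=\lceil 9/(\eta d)^2\rceil,$$

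an integer

$$L>\max\Big\{4,\ \frac{t}{(1-t)d},\ \frac{4J+3}{\ln(\gamma/r_0)}\Big\},$$

and $a=e^{-1/L^2}$, $C=2/(1-a^2)$. Apart from $\theta$, none of them depends on $\lambda$ or $n$.

### 3.3 The replacement walk

The walk gradually replaces a vector $x$ by fresh noise, pushing the noise along the gradient of an acceptance probability $F$. For polynomially large $R$ and $R'$, let

$$F_j(q)=\mathbb E F\big(q+\sqrt{(1-\gamma^2)(R-j)/R}\ \xi\big).$$

**Algorithm 1** $\mathrm{Walk}(F,x)$

1. Draw independent standard Gaussian $x_1,\dots,x_R$, conditioned on $R^{-1/2}\sum_jx_j=x$.
2. For $j=1,\dots,R$:
   - Let $q_j=R^{-1/2}\big(\sum_{i<j}c_i+\gamma\sum_{i>j}x_i\big)$.
   - Estimate $\nabla F_j(q_j)$ from $R'$ fresh samples, and project the estimate onto the ball of radius $C$. Let $g_j$ be $\lambda R^{-1/2}$ times the result.
   - Let $c_j=g_j+\xi_j$, with $\xi_j$ fresh standard Gaussian.
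3. Return $c=R^{-1/2}\sum_jc_j$, $\ g=R^{-1/2}\sum_jg_j$ and $K=\sum_j(g_j\cdot c_j-|g_j|^2/2)$.

Write $U=\sum_j|g_j|^2$, so that $|g|^2\le U$.

The pushes are computed from the pilot, so they might fit the pilot without saying anything about $w$. The attenuation $\gamma<1$ limits this effect. Lemma B.1 shows that, if the walk is expensive or $F$ falls, then $g$ is correlated with $w$.

### 3.4 Predicting the message part

One walk loses a constant factor. To reach the optimal constant, we nest walks to a constant depth.

A *state* consists of:

- a counter $\ell$, a vector $\tau\in[0,1]^L$, and a test $\mathcal T$ meant for $\tau$-views of $z$;
- numbers $s,r$, and a lister $\mathcal L$ meant for $r$-views of $z$, whose outputs all have norm $s$.

Initially $\ell=s=r=0$, every $\tau_i$ equals $r_0/(a^2\sqrt L)$, and $\mathcal L$ outputs $\{0\}$. The initial test is $\mathcal T_0=\mathrm{Amp}\big(X\mapsto D(L^{-1/2}\sum_iX_i)\big)$.

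Given a state with $\ell<L$, let $i=\ell+1$. Let $\tau^+$ be $\tau$ with its $i$-th entry divided by $\gamma$, and let $\kappa=\tau_i^+\sqrt{t/(1-t)}$.

**Algorithm 2** $\mathrm{Step}(X)$, meant for a $\tau^+$-view of $z$

1. Form an $r$-view from the slots other than $i$, as in (V2), and run $\mathcal L$ on it.
2. Let $F(x)$ be the probability that $\mathcal T$ accepts $X$ with $X_i$ replaced by $x$.
3. For each listed $v$, put $p=\gamma\kappa v$ and obtain $(c,g,K)$ from $\mathrm{Walk}(F(p+\cdot),\,X_i-\kappa v)$.
   - *Test output.* If $K+p\cdot c+|p|^2/2\le(1-\eta)\lambda/L$, run $\mathcal T$ with $X_i$ replaced by $p+c$. Accept if any such run accepts.
   - *List output.* If $g\neq0$ and $v'=v+\theta g/|g|\ne0$, list $v'$ rescaled to norm $\sqrt{s^2+\theta^2}$.

While $\ell<L$ and $s\le(1-4\eta)Z$, two moves are allowed. In both, Step refers to the old state.

- **Advance.** Increase $\ell$ by one. Replace $\tau$ by $\tau^+/a^2$, and $\mathcal T$ by Amp of the test output of Step.
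- **Boost.** Replace $s$ by $\sqrt{s^2+\theta^2}$ and $r$ by $|\tau^+|/a^2$. Replace $\mathcal L$ by Amp of the lister that takes a $(\tau^+/|\tau^+|)$-view of its input and returns the list output of Step. Multiply $\tau$ by $e^{4/L}$, and precede $\mathcal T$ by $e^{-4/L}$-noise.

Advance certifies that one more slot can be replaced by fresh noise cheaply. Doing so for all $L$ slots would contradict the false positive rate. Boost improves the prediction of $w$. We show that one of the two always succeeds.

The procedure **Predict** enumerates all allowed sequences of moves. For each one that ends with $s>(1-4\eta)Z$, it runs $\mathcal L$ on an $r$-view of $z$ and outputs the listed vectors, normalized to unit length.

### 3.5 Decoding and detection

For each vector $e$ from Predict, the decoder sets

$$\hat\sigma_i=\arg\max_\sigma\ e\cdot\zeta_{i,\sigma}\qquad(i=1,\dots,H)$$

and applies Reed–Solomon decoding. If exactly one resulting message has a correct tag, the decoder outputs it. Otherwise it outputs $\bot$.

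## 4 Optimal Payload for PilotMark

**Theorem 4.1** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. There are $t$ and $\eta$ such that the following holds for large $\lambda$, every $(n,\lambda)$-detector, and all $b$ and $\alpha\in(0,1]$ with*

$$b\ln2+\ln(1/\alpha)\le(\rho^{-2}-1-\varepsilon)\lambda .$$

**(i) Distribution.** *For every message the key is standard Gaussian. Each entry takes $O(\lambda/\ln\lambda)$ PRF draws.*

**(ii) Robustness.** *For every message $M$ and every attack,*

$$\Pr\big[\text{the output is not }M\text{ and }\pi_\rho(k,y)\ge1/\ln\lambda\big]=o(1).$$

*In particular, $M$ is recovered with probability at least $\mathrm{TPR}_\rho-o(1)$.*

**(iii) False attribution.** *If $y$ is computed from the keys of any set of messages, possibly empty, the decoder outputs a message outside that set with probability at most $\alpha$.*

**(iv) Efficiency.** *Decoding takes time $n^{O(1)}$, with an exponent depending only on $\rho$ and $\varepsilon$.*

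**Theorem 4.2** *Fix $\rho\in(0,1]$ and $\varepsilon>0$. For large $\lambda$ there are a $(\lambda^2,\lambda)$-detector and two attacks, each with $\mathrm{TPR}_\rho=1-o(1)$, with the following property. If a conversion makes at most $Q\ge1$ detector calls and recovers a uniform $b$-bit message with probability at least $2/3$ under each attack, then*

$$b\ln2\le(\rho^{-2}-1+\varepsilon)\lambda+\min\{\ln Q,\lambda\}.$$

**Corollary 4.3** *Fix $\rho\in(0,1)$, $\varepsilon>0$ and $\beta\geq0$. With decoding time $e^{\beta\lambda}n^{O(1)}$, parts (i)–(iii) of Theorem 4.1 can be achieved whenever*

$$b\ln2+\ln(1/\alpha)\le(\rho^{-2}-1+\min\{\beta,1\}-\varepsilon)\lambda.$$

Thus unlimited decoding time gives $\rho^{-2}\lambda$ nats, and polynomial time keeps a fraction $1-\rho^2$ of that. Between the two, doubling the number of calls buys one bit, to first order.

The core of Theorem 4.1 is a statement about arbitrary sets of small Gaussian measure.

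**Proposition 4.4** *Fix $\rho,t,\eta$ as in Section 3, and let $N,\lambda\le n$. Let $D:\mathbb R^N\to\{0,1\}$ satisfy $\mathbb ED(\xi)\le e^{-\lambda}$. Let $k$ be any fixed vector with $|k|\le2n$ and $T_\rho D(k)\ge1/\ln\lambda$. Let $(z,w)$ be independent standard Gaussians conditioned on $\sqrt t\,z+\sqrt{1-t}\,w=k$.*

*Given $z$ and oracle access to $D$, Predict runs in time $n^{O(1)}$ and outputs at most $\lambda^{O(1)}$ unit vectors. With probability $1-o(1)$, one of them satisfies $e\cdot w\ge(1-4\eta)Z$.*

## 5 Application: Window and Alignment Detectors

For a large class of detectors, noise tolerance is automatic. Suppose the detector maximizes a z-score $e\cdot x$ over a family $\mathcal E(y)$ of unit vectors. The family might contain one vector for each window of the text, or one for each alignment of the text with the key.

**Corollary 5.1** *Fix $\vartheta\in(0,1)$ and $\varepsilon>0$, and let $E\to\infty$ with $E\le n$ and $|\mathcal I|\le2^n$. Suppose $\mathcal E(y)$ has at most $e^{\vartheta^2E}$ members, all supported on $I(y)$, and $\max_{e\in\mathcal E(y)}e\cdot x$ is computable in time $n^{O(1)}$. Then PilotMark can embed $((1-\vartheta)^2-\varepsilon)E$ nats and decode in polynomial time. Under any attack, the probability that decoding fails while $\max_ee\cdot k\ge\sqrt{2E}$ is $o(1)$.*

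*Proof.* Take $\rho=\sqrt\vartheta$ and $\lambda=\lfloor(\vartheta-\vartheta^2)E\rfloor$. Let $D$ accept when the maximum is at least $\sqrt{2\vartheta E}$. A union bound gives false positive rate at most $e^{-\lambda}$. If $e\cdot k\ge\sqrt{2E}$ for some $e\in\mathcal E(y)$, then $\pi_\rho\ge1/2$. Apply Theorem 4.1 and use $(\vartheta^{-1}-1)(\vartheta-\vartheta^2)=(1-\vartheta)^2$. ∎

When $\ln|\mathcal E(y)|=o(E)$, we may take $\vartheta$ arbitrarily small. An attacked text with zero-bit p-value about $e^{-E}$ then carries nearly $E$ nats, as it would under exhaustive search over one key per message.

## 6 Conclusion

We determined the first-order payload of black-box conversions from noise-tolerant zero-bit watermarks, at polynomial and exponential decoding budgets. In this model, surviving evidence converts efficiently into a proportional number of surviving bits, however the detector works internally.

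The guarantee is relative, so it does not help when an attack leaves only a few nats of evidence. The nested decoder is far from practical, and we report no experiments. Keys of different payloads share the pilot, and we prove no recovery guarantee against colluding users. A low-degree decoder and an optimal collusion-resistant conversion remain open.

## A Related Work

### A.1 Multi-bit watermarking

The closest earlier result is the generic reduction of Cohen et al. (2024). It uses $2b$ zero-bit keys and recovers $b$ bits once the text approximates enough detectable blocks. It assumes a block structure and, in its main form, undetectability. It also supports collusion tracing, which we do not. Christ & Gunn (2024) build multi-bit schemes from pseudorandom codes.

Gloaguen et al. (2026) embed the whole payload in every token using a specific score. Janas et al. (2026) speed up exhaustive search, but still enumerate all messages. Gilani et al. (2026), He et al. (2026) and Li et al. (2026) study information-theoretic limits. Our question concerns efficient decoding with an arbitrary given detector.

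### A.2 Techniques

Sander et al. (2026) merge keys by adding Gaussian values, and attribute copula mixing to AutoMark. The code in equation (1) is a sparse superposition code with an outer Reed–Solomon code, as in Joseph & Barron (2012).

Probing a detector near an accepted point goes back to sensitivity attacks (Cox & Linnartz (1998)). Goldberg & Sipser (1991) compress members of sparse sets by logarithmically many bits using membership tests. Daskalakis & Golowich (2024) obtain weak predictors from a yes/no oracle by random walks.

Our walk draws on entropic drift constructions (Lehec (2013)) and computational concentration of measure (Etesami et al. (2020)). Bounding overfitting by a change of measure follows Russo & Zou (2016). The Boost move is an energy-increment argument in the style of Trevisan et al. (2009).

## B Proofs

### B.1 Analysis of the walk

**Lemma B.1** *Let $F:\mathbb R^N\to[0,1]$ satisfy $|\nabla F|\le C$ and $\|\nabla^2F\|_{\mathrm{op}}\le C$. Suppose $\nabla F$ has an unbiased estimator with second moment at most $CN$. For any constant $A>0$, there are $R,R'=n^{O(1)}$ for which $\mathrm{Walk}(F,x)$ has the following properties.*

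**(a)** *For every $x$ and every $\psi\ge0$, we have $\mathbb E[e^{-K}\psi(c)]=\mathbb E\psi(\xi)$.*

**(b)** *Fix $\kappa\geq0$ with $\kappa^2\le d$, and vectors $\mu,p$ with $|\mu|\le n^2$ and $|p|\le\sqrt{2\lambda}$. Let $x$ have density proportional to $\phi(x)\phi(\mu-\kappa x)$, and put $w=\mu-\kappa x$. With probability $1-O(\lambda^{-A})$,*

$$\gamma\kappa\,g\cdot w\ \ge\ \tfrac d3U+\lambda\big(T_\gamma F(x)-F(c)\big)-o(\lambda), \tag{2}$$

$$K+p\cdot c+|p|^2/2\ \le\ \tfrac12\big(|p|+2\sqrt U\big)^2+o(\lambda). \tag{3}$$

*Proof.* Let $\omega$ be the coins used for gradient estimation. The push $g_j$ is a function of $(c_i)_{i<j}$, $(x_i)_{i>j}$ and $\omega$.

Let $\mathbb P$ be the law of the walk. Let $\mathbb Q$ give $(x_j)_j$ and $\omega$ the same law, but make the $c_j$ independent standard Gaussians, independent of everything else. Then $d\mathbb P/d\mathbb Q=e^K$. Since $c$ is standard Gaussian under $\mathbb Q$, this proves (a).

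For (b), put $\delta=\lambda^{-A}$.

*Step 1: the change in $F$.* We claim that, with probability $1-\delta$,

$$\Big|\lambda\big(F(c)-T_\gamma F(x)\big)-\sum_jg_j\cdot(c_j-\gamma x_j)\Big|\le1. \tag{4}$$

Let $V_0=T_\gamma F(x)$ and $V_j=F_j(q_j+c_j/\sqrt R)$, so that $V_R=F(c)$. By the definitions of $F_j$ and $q_j$,

$$V_{j-1}=\mathbb E_\xi F_j\big(q_j+(\gamma x_j+\sqrt{1-\gamma^2}\,\xi)/\sqrt R\big).$$

Define the Taylor remainder

$$h_j(u)=F_j(q_j+u/\sqrt R)-F_j(q_j)-\nabla F_j(q_j)\cdot u/\sqrt R,$$

which satisfies $|h_j(u)|\le C|u|^2/(2R)$. Then

$$V_j-V_{j-1}=\nabla F_j(q_j)\cdot(c_j-\gamma x_j)/\sqrt R+A_j-B_j, \tag{5}$$

where $A_j=h_j(c_j)-\mathbb E_\xi h_j(\xi)$ and $B_j=T_\gamma h_j(x_j)-\mathbb E_\xi h_j(\xi)$.

Let $\mathbb Q_0$ make all $x_j$ and $c_j$ independent standard Gaussians. Under $\mathbb Q_0$, the $A_j$ are martingale differences in increasing order of $j$, given all the $x_i$. The $B_j$ are martingale differences in decreasing order of $j$, given all the $c_i$. Moreover,

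$$|A_j|\le C(|c_j|^2+N)/R,\qquad |B_j|\le C(|x_j|^2+N)/R.$$

Put $\nu=\sqrt R/(CN)$ and take $R\ge16$. We use $e^u\le1+u+u^2e^{|u|}$. By Jensen's inequality, the mean of $(1+|\xi|^2/N)^2e^{(1+|\xi|^2/N)/4}$ is at most its finite value for $N=1$. So the conditional means of $e^{\pm\nu A_j}$ and $e^{\pm\nu B_j}$ are $1+O(1/R)$. It follows that $e^{\nu|\sum A_j|}$ and $e^{\nu|\sum B_j|}$ have $\mathbb Q_0$-mean $O(1)$.

Under $\mathbb P$ we have $x\sim\mathcal N\big(\kappa\mu/(1+\kappa^2),\,I/(1+\kappa^2)\big)$ and $U\le\lambda^2C^2$. Hence

$$\mathrm{KL}(\mathbb P\|\mathbb Q_0)\le|\mu|^2+N+\lambda^2C^2/2,$$

which does not depend on $R$. The Donsker–Varadhan inequality, $\mathbb E_{\mathbb P}Y\le\mathrm{KL}(\mathbb P\|\mathbb Q_0)+\ln\mathbb E_{\mathbb Q_0}e^Y$, now gives

$$\mathbb E_{\mathbb P}\Big|\sum_jA_j\Big|+\mathbb E_{\mathbb P}\Big|\sum_jB_j\Big|\le n^{O(1)}/\sqrt R .$$

Each gradient estimate has mean squared error at most $CN/R'$, and projection does not increase it. By Cauchy–Schwarz, replacing the true gradients in the sum of (5) by their estimates changes it by at most $n^{O(1)}\sqrt{R/R'}$ in expectation. Choose $R$, and then $R'$, polynomially large. Summing (5) and applying Markov's inequality proves (4).

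*Step 2: the pushes cannot fit $x$ alone.* The joint density of the $x_j$ is

$$f(x_1,\dots,x_R)\ \propto\ \phi\Big(\mu-\kappa R^{-1/2}\sum_jx_j\Big)\prod_j\phi(x_j).$$

Fix $(c_j)_j$ and $\omega$. Then $g_j$ depends only on $x_{j+1},\dots,x_R$. The map $(x_j)_j\mapsto(x_j-g_j)_j$ is therefore triangular, and it preserves Lebesgue measure by Fubini's theorem. It sends $w$ to $w+\kappa g$. Thus

$$\frac{f\big((x_j-g_j)_j\big)}{f\big((x_j)_j\big)}=\exp\Big(\sum_jg_j\cdot x_j-\frac U2-\kappa g\cdot w-\frac{\kappa^2|g|^2}2\Big)$$

has $\mathbb Q$-mean one. Multiplying by $e^{-K}$ gives

$$\mathbb E_{\mathbb P}\exp\Big(\sum_jg_j\cdot(x_j-c_j)-\kappa g\cdot w-\frac{\kappa^2|g|^2}2\Big)=1 .$$

Since $\kappa^2|g|^2\le dU$, Markov's inequality shows that, with probability $1-\delta$,

$$\kappa g\cdot w\ge\sum_jg_j\cdot(x_j-c_j)-\frac{dU}2-\ln\frac1\delta. \tag{6}$$

*Step 3: conclusion.* For each real $u$, the variable $\exp(u\sum_jg_j\cdot\xi_j-u^2U/2)$ has $\mathbb P$-mean one. Taking $u=-1/3$ and $u=1$ shows that, with probability $1-2\delta$,

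$$\sum_jg_j\cdot c_j\ge\tfrac56U-3\ln\tfrac1\delta,\qquad K\le U+\ln\tfrac1\delta. \tag{7}$$

Multiply (6) by $\gamma$ and use (4) to eliminate $\gamma\sum_jg_j\cdot x_j$. This yields

$$\gamma\kappa g\cdot w\ge d\sum_jg_j\cdot c_j-\frac{dU}2+\lambda\big(T_\gamma F(x)-F(c)\big)-1-\ln\frac1\delta .$$

Together with (7), this gives (2).

Finally, $c-g$ is standard Gaussian. With probability $1-\delta$, therefore, $p\cdot c\le|p|\sqrt U+|p|\sqrt{2\ln(1/\delta)}$. Together with (7), this gives (3). ∎

### B.2 Proof of Proposition 4.4

*Step 1: the states are well defined.* After $j$ Boost moves, $s^2=j\theta^2$. A sequence therefore contains at most $J$ Boost moves and $L$ Advance moves. There are $O(1)$ states, and each lister outputs at most $\lambda^J$ vectors.

After $\ell$ Advance moves and $j$ Boost moves,

$$\tau_i=\frac{r_0}{\sqrt L}\,\gamma^{-\mathbf 1[i\le\ell]}\,e^{2(\ell+1)/L^2+4j/L}\le\frac{r_0\,e^{(4J+3)/L}}{\gamma\sqrt L}<\frac1{\sqrt L}.$$

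The same bound applies to the entries of $\tau^+/a^2$. Hence

$$|\tau^+|<a^2,\qquad\kappa^2\le d,\qquad\kappa^2Z^2\le2\lambda/L. \tag{8}$$

Since $\gamma^2>1/2$, every $\tau_i^2$ is at most $2|\tau|^2/L$. To justify line 1 of Step, it thus suffices to check that $r^2\le(1-2/L)|\tau|^2$. This holds initially, and Advance preserves it. After Boost, in terms of the old $\tau$,

$$r^2\le(1+1/L)e^{4/L^2}|\tau|^2\le e^{2/L}|\tau|^2\le(1-2/L)e^{8/L}|\tau|^2,$$

so Boost preserves it too.

Noise operators commute, so every test $\mathcal T$ can be taken to begin with $a$-noise. Its acceptance probability is then $T_a\psi$, where $\psi\in[0,1]$ is the acceptance probability of the remaining procedure. Gaussian integration by parts bounds the gradient and Hessian of $T_a\psi$ by $C$.

To estimate the gradient in slot $i$, multiply the $0/1$ outcome by $a(1-a^2)^{-1/2}$ times the noise used in that slot. This estimator is unbiased and has second moment at most $CN$. So Lemma B.1 applies, and we use it with $A=J+1$.

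Each move multiplies the running time by $n^{O(1)}$. Since there are at most $L+J$ moves, Predict takes polynomial time.

*Step 2: every test is dominated.* We claim that in every state, and on every input, the acceptance probability of $\mathcal T$ is at most a function $\bar F(X_{\ell+1},\dots,X_L)$ with

$$\mathbb E\bar F(\xi)\le\lambda^{O(1)}\exp\big((1-\eta)\lambda\ell/L-\lambda\big). \tag{9}$$

Applying noise to a bounding function preserves its mean, and introduces no dependence on other slots. Amp multiplies the bound by at most $\lambda$. This proves the claim initially and shows that Boost preserves it.

For Advance, fix $X$ and a listed $v$. By Lemma B.1(a), the probability that Step accepts through $v$ is at most

$$e^{(1-\eta)\lambda/L}\ \mathbb E\big[F(p+c)\,e^{-K-p\cdot c-|p|^2/2}\big]=e^{(1-\eta)\lambda/L}\ \mathbb EF(\xi).$$

Here $\mathbb EF(\xi)$ is at most the average of $\bar F$ over slot $\ell+1$. Summing over at most $\lambda^J$ vectors and applying Amp proves (9) for the new state.

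In particular, a test with $\ell=L$ accepts every input with probability at most $\lambda^{O(1)}e^{-\eta\lambda}=o(1)$.

*Step 3: fixing the pilot.* Consider any state that allows a move, and run Step on a $\tau^+$-view $X$ of $z$.

Before conditioning on $k$, (V3) shows that $X_1,\dots,X_L,z^\perp,w$ are independent standard Gaussians, with

$$k=\sqrt t\sum_{i'}\tau_{i'}^+X_{i'}+\sqrt{t(1-|\tau^+|^2)}\,z^\perp+\sqrt{1-t}\,w .$$

Condition on $k$, on $z^\perp$, on the slots other than $i$, and on the coins used in line 1. This fixes the list and the function $F$. The pair $(X_i,w)$ is now a standard Gaussian pair conditioned on the value $\mu_0$ of $\kappa X_i+w$. Since $|k|\le2n$, we have $|\mu_0|\le n^2/2$ with probability $1-o(1)$.

For a listed $v$, put $\tilde x=X_i-\kappa v$ and $\tilde w=w-v$. Then $\kappa\tilde x+\tilde w$ equals the constant $\mu=\mu_0-(1+\kappa^2)v$, and

$$\phi(X_i)\phi(w)\ \propto\ \phi(\tilde x)\phi(\tilde w)\,e^{-v\cdot(\kappa\tilde x+\tilde w)}\ \propto\ \phi(\tilde x)\phi(\mu-\kappa\tilde x).$$

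So Lemma B.1(b) applies to the function $F(p+\cdot)$ and the pair $(\tilde x,\tilde w)$. Because $p=\gamma\kappa v$, we have $T_\gamma[F(p+\cdot)](\tilde x)=T_\gamma F(X_i)$.

Take a union bound over the list. With probability $1-o(1)$, every listed $v$ satisfies (3) and

$$\gamma\kappa\,g\cdot(w-v)\ge\tfrac d3U+\lambda\big(T_\gamma F(X_i)-F(p+c)\big)-o(\lambda). \tag{10}$$

Next, $z$ is a $\sqrt t$-view of $k$. By (V1) and (V2), each detector call in $\mathcal T_0$ is made on a $\rho$-view of $k$. Lemma B.2 below, applied with center $k$, shows that $\mathcal T_0$ accepts with probability $1-o(1)$.

There are only $O(1)$ states. By Markov's inequality, with probability $1-o(1)$ the pair $(z,w)$ is such that all these events still have conditional probability $1-o(1)$. Fix such a pair for the rest of the proof.

*Step 4: some move always succeeds.* Call a state *valid* if both of the following hold with probability $1-o(1)$:

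- **(I1)** $\mathcal T$ accepts a $\tau$-view of $z$.
- **(I2)** On an $r$-view of $z$, $\mathcal L$ lists a vector $v$ with $v\cdot w\ge s^2$.

The initial state is valid. Take a valid state that allows a move, and run Step on a $\tau^+$-view of $z$.

Applying $\gamma$-noise to slot $i$ produces a $\tau$-view. So (I1) implies $T_\gamma F(X_i)=1-o(1)$ with probability $1-o(1)$. With probability $1-o(1)$, the list also contains a $v$ as in (I2), and (3) and (10) hold for it. On these events there are two cases.

*Case 1: $g\cdot(w-v)>\theta|g|$.* For $v'=v+\theta g/|g|$,

$$2v'\cdot w-|v'|^2=\big(2v\cdot w-|v|^2\big)+2\theta\,\frac{g\cdot(w-v)}{|g|}-\theta^2\ \ge\ s^2+\theta^2 .$$

By the AM–GM inequality, $v'\cdot w\ge|v'|\sqrt{s^2+\theta^2}$. The rescaled vector therefore satisfies the inequality in (I2) for the new value of $s$.

*Case 2: $g\cdot(w-v)\le\theta|g|$.* Since $|g|\le\sqrt U$, inequality (10) gives

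$$\kappa\theta\sqrt U\ge\tfrac d3U+\lambda\big(1-F(p+c)\big)-o(\lambda).$$

This has two consequences. First,

$$\sqrt U\le3\kappa\theta/d+o(\sqrt\lambda)=\eta\kappa Z+o(\sqrt\lambda).$$

Second, by maximizing over $U$ and using (8),

$$\lambda\big(1-F(p+c)\big)\le\frac{3\kappa^2\theta^2}{4d}+o(\lambda)\le\frac\lambda6+o(\lambda).$$

Also $|p|\le\kappa s\le(1-4\eta)\kappa Z$. By (3) and (8), for large $\lambda$,

$$K+p\cdot c+|p|^2/2\le(1-2\eta)^2\lambda/L+o(\lambda)\le(1-\eta)\lambda/L .$$

So Step runs $\mathcal T$, which accepts with probability $F(p+c)\ge1/2$.

If Case 1 has probability at least $1/3$, Lemma B.2 with center $z$ shows that Boost gives a state satisfying (I2). Boost preserves (I1) by (V1).

Otherwise, the test output of Step accepts with probability at least $1/4$. Lemma B.2 then shows that Advance gives a state satisfying (I1), and Advance leaves (I2) untouched.

Thus some sequence of moves stays valid until no move is allowed. By Step 2, a valid state cannot have $\ell=L$. The sequence therefore ends with $s>(1-4\eta)Z$, and (I2) proves the proposition. ∎

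### B.3 Proofs of Theorem 4.1 and Corollary 4.3

The code carries

$$m\lfloor(1-2\eta)H\rfloor\ln2=(1-O(\eta))\,\lambda(1-t)/t$$

nats. Choose $t$ close to $\rho^2$ and $\eta$ small, so that this is at least $(\rho^{-2}-1-\varepsilon/4)\lambda$. Use a tag of $b_0=\lceil(\ln(1/\alpha)+\varepsilon\lambda/4)/\ln2\rceil$ bits. The tagged message then fits.

Part (i) follows from (1). Part (iv) follows from Proposition 4.4 and polynomial-time Reed–Solomon decoding.

For (iii), the decoder considers at most $\lambda^{O(1)}$ candidates. They depend on the tag function only through its values on messages whose keys were used. So some candidate outside that set has a correct tag with probability at most $\lambda^{O(1)}2^{-b_0}=o(\alpha)$.

For (ii), condition on the codeword. With probability at least $1-2e^{-n}$, every entry of the full table $k$ has absolute value at most $2\sqrt n$. Its restriction to $I(y)$ then has norm at most $2n$.

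The attack sees the tables only through $k$. Given $(k,y)$, the pair $(z,w)$ therefore has the law assumed in Proposition 4.4. If $\pi_\rho(k,y)\ge1/\ln\lambda$, then with probability $1-o(1)$ Predict lists a vector $e$ with

$$e\cdot w/\sqrt H\ge(1+\eta)\sqrt{2m\ln2}.$$

Condition also on $z$ and on the coins of Predict, and take the first such $e$. At each position, the score $e\cdot\zeta_{i,\sigma_i}$ of the correct symbol is Gaussian, with mean $e\cdot w/\sqrt H$ and variance at most one. The other $2^m-1$ scores are standard Gaussian.

Compare all scores with the threshold $(1+\eta/2)\sqrt{2m\ln2}$. Gaussian tail bounds give

$$\Pr[\hat\sigma_i\ne\sigma_i]\le2^{-\eta^2m/4}+2^{-\eta m}=o(1).$$

By Markov's inequality, at most $\eta H$ symbols are wrong with probability $1-o(1)$. The code corrects these errors, so $M$ is a candidate with a correct tag. By the bound in (iii), it is the only one with probability $1-o(1)$.

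Finally, $\Pr[\pi_\rho\ge1/\ln\lambda]\ge\mathrm{TPR}_\rho-1/\ln\lambda$. This proves Theorem 4.1.

For Corollary 4.3, let

$$b_1=\max\big\{0,\ \lfloor(\min\{\beta,1\}-\varepsilon/4)\lambda/\ln2\rfloor\big\}.$$

Draw $2^{b_1}$ independent families of tables, each with its own pilot. The first $b_1$ bits of the padded, tagged message select a family. The remaining bits fit in the code and are encoded as before.

The decoder runs $\mathcal T_0$ on a view of each pilot, and continues only if exactly one is accepted. When $\pi_\rho\ge1/\ln\lambda$, the correct pilot is accepted with probability $1-o(1)$. The other pilots are independent of $y$, so one of them is accepted with probability at most $2^{b_1}\lambda e^{-\lambda}=o(1)$. The number of candidates is unchanged, so the rest of the proof applies. ∎

### B.4 Proof of Theorem 4.2

Let the table have $N=\lambda^2$ entries, and fix a small $\chi\in(0,\rho)$. Texts are pairs $(i,v)$ with $i\in\{1,2\}$ and $v\in\mathbb R^N\setminus\{0\}$. Write $\hat v=v/|v|$, and define

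$$D(x,(1,v))=\mathbf 1\big[x\cdot\hat v\ge(\rho-\chi)\sqrt N\ \text{ and }\ |x|\le(1+\chi)\sqrt N\big],$$

$$D(x,(2,v))=\mathbf 1\big[x\cdot\hat v\ge\sqrt{2\lambda}\big].$$

For large $\lambda$, the false positive rate is at most $e^{-\lambda}$ in both cases.

The first attack outputs $(1,k)$. The second outputs $(2,B\hat k+\xi)$, where $B=(1+\chi)\sqrt{2\lambda}/\rho$. Norms of standard Gaussian vectors are $(1+o(1))\sqrt N$ with high probability, and $B^2=o(N)$. Hence $\mathrm{TPR}_\rho=1-o(1)$ for both attacks.

Fix the secret and the decoder's coins, and write $k_M$ for the key of message $M$.

*The first attack forces the keys to cluster.* Run the decoder with every oracle answer equal to $0$. Let $x_1,\dots,x_Q$ be its queries and $M_0$ its output. Put $\rho_1=(\rho-\chi)/(1+\chi)$. Call $M$ *covered* if $\hat k_M\cdot\hat x_j\ge\rho_1$ for some nonzero query $x_j$.

For an uncovered message, all true answers are $0$, so the output is $M_0$. The success probability therefore satisfies

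$$P_1\le\Pr[M\text{ is covered}]+2^{-b}. \tag{11}$$

*The second attack limits each cluster.* If $M$ is covered by $x_j$, then

$$|B\hat k_M-B\rho_1\hat x_j|\le\Delta:=B\sqrt{1-\rho_1^2}.$$

Let $S_M$ be the set of vectors $v$ for which the decoder outputs $M$ on the text $(2,v)$. These sets are disjoint.

Consider two unit-covariance Gaussians whose means are at distance at most $\Delta$. Under the first, the log-likelihood ratio exceeds $\Delta^2/2+3\Delta$ with probability less than $0.01$. Hence

$$\mathcal N(B\hat k_M,I)(S_M)\le0.01+e^{\Delta^2/2+3\Delta}\ \mathcal N(B\rho_1\hat x_j,I)(S_M).$$

Assign each covered message to one query and sum over messages. The success probability satisfies

$$P_2\le\Pr[M\text{ is not covered}]+0.01+2^{-b}Qe^{\Delta^2/2+3\Delta}. \tag{12}$$

Add (11) and (12), and average over the secret and the coins. Both success probabilities are at least $2/3$, so $2^b\le7Qe^{\Delta^2/2+3\Delta}$.

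Applying the same likelihood bound to all messages with the single center $0$ gives $2^b\le2e^{B^2/2+3B}$.

As $\chi\to0$, we have $\Delta^2/(2\lambda)\to\rho^{-2}-1$ and $B^2/(2\lambda)\to\rho^{-2}$. Both $\Delta$ and $B$ are $O(\sqrt\lambda)$. Choosing $\chi$ small proves the theorem. ∎

### B.5 Amplification

We use reverse hypercontractivity (Borell (1982); see also Mossel et al. (2006)). If $G,G'$ are $a$-correlated standard Gaussian vectors and $f,h\ge0$, then

$$\mathbb E[f(G)h(G')]\ge\|f\|_{1-a}\|h\|_{1-a}.$$

For functions with values in $[0,1]$, this implies

$$\mathbb E[f(G)h(G')]\ge(\mathbb Ef\cdot\mathbb Eh)^{1/(1-a)}. \tag{13}$$

Inequality (13) also holds when the coordinates have different correlations in $[0,a]$, because the additional noise can be absorbed into $h$.

**Lemma B.2** *Fix $a\in(0,1)$, a center $x$, and $\tau$ with $|\tau|<a^2$. Suppose a run of $\mathcal P$ on a $\tau$-view of $x$ has a given property with probability at least $1/\ln\lambda$. Then, on a $(\tau/a^2)$-view of $x$, some run inside $\mathrm{Amp}(\mathcal P)$ has that property with probability $1-o(1)$.*

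*Proof.* Let $X'$ be the input after the first application of noise, and let $X''$ be the input of one run. They are a $(\tau/a)$-view and a $\tau$-view of $x$, respectively.

After centering and whitening, their correlation is $a$ in the directions orthogonal to $\tau$. Along $\tau$ it is

$$a\sqrt{\frac{1-|\tau|^2/a^2}{1-|\tau|^2}}\le a .$$

Let $h(X'')$ be the probability of the property given $X''$. Let $S$ be the set of $X'$ with $\mathbb E[h(X'')\mid X']<\lambda^{-1/2}$. By (13),

$$\big(\Pr[S]/\ln\lambda\big)^{1/(1-a)}\le\mathbb E[\mathbf 1_S(X')\,h(X'')]\le\lambda^{-1/2}.$$

Hence $\Pr[S]\le\lambda^{-(1-a)/2}\ln\lambda=o(1)$. Outside $S$, all $\lambda$ runs lack the property with probability at most $e^{-\sqrt\lambda}$. ∎
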